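# THE LEADING TERM OF THE ERROR IN THE APPROXIMATE MAXIMUM PRINCIPLE FOR TWO-VALUED CONTROLS ON SINGULAR ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal controls of Euler approximations to smooth nonconvex free-endpoint problems maximize the Hamilton-Pontryagin function up to an error $O(h)$. We ask what this error actually is. We consider smooth nonlinear systems with two control values whose relaxed solution is unique, alternates between bang and singular arcs (bang at both ends), and satisfies strict complementarity and coercivity conditions. If the singular control is irrational almost everywhere, we determine the error up to $o(h)$. Its leading coefficient is governed by a closest vector problem with one integer variable per singular arc. Under a rational independence condition, this gives the frequency of those meshes on which the *exact* discrete maximum principle holds. If the singular control has nonvanishing derivative, the remainder in our expansion of the switching function lies between $ch^{3/2}$ and $Ch^{4/3}$. The exponent $3/2$ is attained in an example, and establishing it in general would prove Hardy's conjecture in the Gauss circle problem for integer radii.

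**Key words.** optimal control, discrete approximations, approximate maximum principle, singular arcs, closest vector problem, lattice points

**AMS subject classification.** 49K15, 49M25, 93C55, 11K38, 11P21.

## 1 Introduction and Preliminaries

This paper studies the *size of the error* in the Approximate Maximum Principle (AMP) for nonconvex control systems. We take the simplest nonconvex control set, consisting of two points, and general nonlinear dynamics. Such dynamics can always be written as $f(x,u)=F(x)+uG(x)$ with $u\in\{0,1\}$. With $h:=1/N$, $t_k:=kh$, and a given $x_0\in\mathbb R^n$, the discrete approximations are

$$(P_N)\qquad\begin{cases}\text{minimize } J_N(u):=\varphi(x_N)\\ \text{subject to } x_{k+1}=x_k+hf(x_k,u_k),\quad u_k\in\{0,1\},\quad k=0,\dots,N-1.\end{cases}$$

Their limit is the *relaxed* problem

$$(P)\qquad\begin{cases}\text{minimize } J(u):=\varphi(x(1))\\ \text{subject to } \dot x=f(x,u),\quad x(0)=x_0,\quad u(t)\in[0,1]\ \text{ a.e.}\end{cases}$$

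We assume that $F,G,\varphi$ are $C^\infty$ and that $F,G$ have compact support. The latter can be arranged by a cutoff whenever the trajectories are uniformly bounded. Time-dependent data and integral costs are included by adding state variables.

Let $H(x,p,u):=\langle p,f(x,u)\rangle$, and define the adjoint trajectory by $p_N=-\nabla\varphi(x_N)$ and $p_k=p_{k+1}+hf_x(x_k,u_k)^*p_{k+1}$. The *discrete switching function* is

$$\sigma_k:=\langle p_{k+1},G(x_k)\rangle=-h^{-1}\partial J_N/\partial u_k.\tag{1.1}$$

The *error in the maximum condition* along an optimal control is

$$\varepsilon_N:=\max_k\Big[\max_{v\in\{0,1\}}H(x_k,p_{k+1},v)-H(x_k,p_{k+1},u_k)\Big]=\mu_N^+,\qquad \mu_N:=\max_k\,(1-2u_k)\sigma_k.$$

The exact discrete maximum principle means that $\varepsilon_N=0$.

Gabasov and Kirillova [3] proved that $\varepsilon_N\to0$, and Mordukhovich [12] extended this to problems with endpoint constraints. Mordukhovich and Shvartsman [13, Theorem 4.1] obtained $\varepsilon_N=O(h)$ for concave costs, and their argument covers our smooth costs as well. Their later paper [14] treats nonsmooth objectives and constraints. We know of no earlier asymptotic formula for the error, and so we ask:

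*What is $\varepsilon_N$ to leading order, and how often is it zero?*

We answer this when the relaxed solution has singular arcs, so that the discrete optimal controls must chatter. Our standing assumptions are as follows.

**(H1)** Problem $(P)$ has a unique optimal control $a(\cdot)$. We write $\bar x$ for its trajectory, $\bar p$ for the adjoint arc with $\bar p(1)=-\nabla\varphi(\bar x(1))$, and $\bar\sigma:=\langle\bar p,G(\bar x)\rangle$.

**(H2)** The zero set $S$ of $\bar\sigma$ consists of $r\ge1$ disjoint nondegenerate compact intervals $S_1<\dots<S_r$ in $(0,1)$. On $S$ the control $a$ takes values in a compact subset of $(0,1)$.

**(H3)** There is $c>0$ such that $J''(a)(\dot y,\dot y)\ge c\|y\|_2^2$ for all Lipschitz functions $y$ with $y(0)=0$ and $\dot y=0$ outside $S$.

Condition (H3) is the customary coercivity condition for bang-singular extremals; cf. [1]. By the Pontryagin Maximum Principle, $a$ equals a constant $a_i\in\{0,1\}$ on each component $B_0<\dots<B_r$ of $[0,1]\setminus S$. Put

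$$b(t):=\langle\bar p(t),(G_xG)(\bar x(t))\rangle.$$

For one singular arc, the main result (Theorem 4.4) yields the following formula.

**ERROR FORMULA.** *Assume* (H1)–(H3) *with $r=1$, and let $\dot a(t)\ne0$ for all $t\in S$. There are constants $\Gamma>0$ and $\eta^*$, determined by a linear-quadratic problem along $\bar x$, such that every sequence of optimal controls to $(P_N)$ satisfies*

$$\varepsilon_N=h\Big[\Gamma\,\operatorname{dist}\Big(N\int_0^1a\,dt+\eta^*,\ \mathbb Z\Big)+\frac12\max_{S}b\Big]^++O(h^{4/3}).\tag{1.2}$$

The first term in the bracket acts as the multiplier of a *hidden constraint*: the number of steps with $u_k=1$ is an integer. The second term comes from the Euler scheme. It may be negative, and it can then restore the exact maximum principle without any convexity. The remainder is controlled by a lattice point discrepancy.

Several ingredients of the proof are known. We use Goh's transformation [4] and modified equations [7]. Our comparison controls are a corrected form of sum-up rounding [16]. The optimality of rounded sequences of constant density for convex interactions goes back to Hubbard [9] and Hajek [8]. Güntürk [6] obtained the exponent $4/3$ for the prescribed rounding of sigma-delta modulation, using the same exponential sum estimates as we do.

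Here the control is an unknown minimizer of a nonlinear problem, and the main task is to prove that it is close to a rounding. Condition (H3) does not give this directly, since rounding errors cost as much as the deviations we must detect. Lemma 4.3 overcomes this difficulty.

Section 2 contains explicitly solvable examples. Section 3 develops the expansions and the discrepancy estimates. Section 4 proves the main theorem and finds the frequency of the exact maximum principle. Section 5 bounds the remainder from below.

Throughout, $N$ is sufficiently large, and $c,C>0$ and the constants in $O(\cdot)$ are independent of $N$ and of the control. Discrete controls are identified with step functions. We put $\delta(t):=\operatorname{dist}(t,S)$, $\psi(s):=s-\lfloor s+\frac12\rfloor$, and $\|v\|_*:=\max_t|\int_0^tv|$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.

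## 2 Examples

In this section we allow any time interval $[T_0,T_1]$. Rescaling it to $[0,1]$ changes $h$ and $\sigma_k$ by constant factors. Take $g\in C^\infty$ with $0<\dot g<1$ and $T_0<s_0<s_1<T_1$, and consider

$$\text{minimize }\ \frac12\int_{T_0}^{T_1}(x-g)^2dt+e_0x(T_1),\qquad \dot x=u,\quad x(T_0)=g(s_0),\tag{2.1}$$

where $e_0:=\int_{s_1}^{T_1}(g-g(s_1))\,dt$. Let $a=\dot g$ on $[s_0,s_1]$ and $a=0$ elsewhere. Its switching function $\bar\sigma(t)=-e_0-\int_t^{T_1}(\bar x-g)$ vanishes on $[s_0,s_1]$ and is negative elsewhere. The cost is strictly convex, with $J''(\dot y,\dot y)=\|y\|_2^2$. Hence (H1)–(H3) hold.

Now take $[T_0,T_1]=[-3,4]$, $[s_0,s_1]=[-2,3]$, $g(-2)=-1$, and $g(3)=1$. Let $q$ be the quadratic polynomial with $q(4)=e_0$, $\dot q(4)=g(4)/2-1$, and $\ddot q=-1$. Up to a constant, the cost in (2.1) equals

$$\int_{-3}^4\Big[\tfrac12(x-g)^2+qu+\dot qx\Big]dt.\tag{2.2}$$

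We discretize the form (2.2), for which $b\equiv0$, with $h=1/M$ and $t_k=kh$ for $-3M\le k\le4M$. Put

$$\vartheta_k:=Mg(k/M),\qquad \Sigma_k:=\sum_{k<l\le3M}\big(\lceil\vartheta_l\rceil-\vartheta_l-\tfrac12\big).$$

**Example 2.1 (the error as a lattice point sum).** *The discretization of* (2.2) *has an optimal control for which*

$$\sigma_k=-h^2\Sigma_k+O(h^2)\quad(-2M\le k\le3M),\qquad \varepsilon_N=h^2\max_{-2M\le k\le3M}|\Sigma_k|+O(h^2).$$

**Proof.** Write $x_k=hj_k$. Summation by parts gives, for arbitrary real controls,

$$h^{-3}J_N=\frac12\sum_{-3M<k<4M}(j_k-\vartheta_k-\tfrac12)^2+M^2q(4-h)j_{4M}+\text{const}.\tag{2.3}$$

A feasible path with $j_{4M}=i$ has integer values in $[-M,i]$. Minimizing each square separately over these values gives a lower bound $\Psi(i)$ for (2.3), with

$$\Psi(i+1)-\Psi(i)=M^2q(4-h)-\sum_{-3M<k<4M}(\vartheta_k-i)^+.$$

This difference is nondecreasing in $i$. By the trapezoidal rule and the choice of $q$, it equals $M/2+O(1)$ at $i=M$. At $i=M-1$ it is smaller by at least $M$. Thus $i=M$ minimizes $\Psi$, and the feasible path $j_k=\max\{-M,\min\{\lceil\vartheta_k\rceil,M\}\}$ attains $\Psi(M)$.

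By (1.1) and (2.3),

$$\sigma_k=-h^2\Big[M^2q(4-h)+\sum_{k<l<4M}(j_l-\vartheta_l-\tfrac12)\Big].$$

For $k=3M$ the bracket is $\Psi(M+1)-\Psi(M)-(M-1)/2=O(1)$, which gives the formula for $\sigma_k$. For $k<-2M$ we have $u_k=0$ and $\sigma_k\le\sigma_{-2M}+O(h^2)$. For $k>3M$ we have $u_k=0$ and $\sigma_k\le\sigma_{3M}$. In between, $\sigma_{k+1}-\sigma_k=O(h^2)$, and both control values occur within a bounded number of steps of every node. The formula for $\varepsilon_N$ follows. □

We use two classical facts [10, Chapter 2]. The *discrepancy* of at most $M$ real numbers $\theta_k$ is the supremum, over arcs of $\mathbb R/\mathbb Z$, of the absolute difference between the actual and the expected number of points in the arc. By the Erdős–Turán inequality, for every integer $\nu_0\ge1$ it is at most

$$C\Big(\frac M{\nu_0}+\sum_{\nu=1}^{\nu_0}\frac1\nu\Big|\sum_ke^{2\pi i\nu\theta_k}\Big|\Big).\tag{2.4}$$

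By Koksma's inequality, the sum over these points of a 1-periodic function with mean zero is bounded by its variation times the discrepancy.

**Example 2.2 (an ellipse, a parabola, and a line).** *In Example 2.1 the following hold.*

(a) *If $g(t)=(5t-\sqrt{13-t^2})/13$ on $[-2,3]$, then $\sigma_{3M}=O(h^2)$ and*

$$\sigma_{-2M}=\tfrac14h^2\Delta(M)+O(h^2),\qquad \Delta(M):=\#\{(X,Y)\in\mathbb Z^2:X^2+Y^2\le M^2\}-\pi M^2.$$

(b) *If $g(t)=(t^2+9t-11)/25$, then $\varepsilon_N=O(h^{3/2-\epsilon})$ for every $\epsilon>0$.*

(c) *If $g(t)=(2t-1)/5$, then $\sigma_k=h(3-t_k)/10+O(h^2)$ for $t_k\in[-2,3]$.*

**Proof.** (a) Here $\frac13\le\dot g\le\frac12$ and $\ddot g>0$ on $[-2,3]$, so $g$ has an admissible extension. The unimodular substitution $X=k-2j$, $Y=k-3j$ takes the quarter disc $X>0$, $Y\ge0$, $X^2+Y^2\le M^2$ to the region

$$-2M\le k\le3M,\qquad j\ge\vartheta_k,\qquad j<k/2,\qquad j\le k/3.$$

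Its $k$th column has $\lceil k/2\rceil-\lceil\vartheta_k\rceil$ lattice points if $k\le0$, and $\lfloor k/3\rfloor+1-\lceil\vartheta_k\rceil$ if $k>0$. The total is

$$\sum_k\big(\min\{k/2,k/3\}-\vartheta_k\big)+\frac{5M}2-\sum_k(\lceil\vartheta_k\rceil-\vartheta_k)=\frac{\pi M^2}4-\Sigma_{-2M}+O(1)$$

by the trapezoidal rule. Hence $\Delta(M)=-4\Sigma_{-2M}+O(1)$.

(b) Estimates of this kind for parabolas are known; cf. [15]. Squaring the sum and summing geometric progressions gives, for any interval $I\subset[-2M,3M]$,

$$\Big|\sum_{k\in I}e^{2\pi i\nu\vartheta_k}\Big|^2\le C\sum_{|l|\le5M}\min\Big\{M,\ \operatorname{dist}\Big(\frac{2\nu l}{25M},\mathbb Z\Big)^{-1}\Big\}\le CM\big(\gcd(2\nu,25M)+\log M\big).$$

The sum $\sum_{\nu\le M}\gcd(2\nu,25M)^{1/2}/\nu$ is at most $C\log M$ times the number of divisors of $25M$. Thus (2.4) with $\nu_0=M$ gives $\Sigma_k=O(M^{1/2+\epsilon})$.

(c) The numbers $\lceil\vartheta_l\rceil-\vartheta_l$ run periodically through the five values $0,\frac15,\dots,\frac45$. Therefore $\Sigma_k=-(3M-k)/10+O(1)$. □

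## 3 Second-Order Expansions and the Reduced Problem

We return to the general problem on $[0,1]$. With $[X,Y]:=Y_xX-X_xY$, define

$$F_1:=-\tfrac12F_xF,\qquad G_1:=-\tfrac12(F+G)_x(F+G)-F_1,$$

$$Z:=[G,F],\qquad Z_1:=[G_1,F]+[G,F_1],\qquad R(t):=-\langle\bar p,[G,Z](\bar x)\rangle.$$

Let $V(t,x)$ be the terminal cost obtained by starting from $x$ at time $t$ and using the fixed control $a$. Then $V_t+V_xf(x,a)=0$ a.e. and $V_x(t,\bar x)=-\bar p^*$. For $z\in L^2(0,1)$, let

$$\dot\xi=f_x\xi+Zz,\qquad \dot\chi=f_x\chi+F_1+aG_1,\qquad \xi(0)=\chi(0)=0,$$

where all coefficients are evaluated along $(\bar x,a)$. For $\lambda\in\mathbb R$ put

$$\begin{aligned}E(z,\lambda):={}&\int_0^1\Big[\tfrac12Rz^2+z(V_xZ)_x(\xi+\chi)+zV_xZ_1+\big(V_x(F_1+aG_1)\big)_x\xi\Big]dt\\&+\Big[\lambda(\varphi_xG)_x\big(\xi+\chi+\tfrac12\lambda G\big)+\lambda\varphi_xG_1\Big]_{t=1}.\end{aligned}$$

Denote by $Q$ the homogeneous quadratic part of $E$. Variation of constants gives

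$$E(z,\lambda)=\tfrac12\int_0^1Rz^2+\tfrac12\langle Kz,z\rangle+\int_0^1(l_0+\lambda l_1)z+l_2\lambda+l_3\lambda^2,\tag{3.1}$$

$$(Kz)(t)=\Big\langle\alpha(t),\int_0^t\beta z\Big\rangle+\Big\langle\beta(t),\int_t^1\alpha z\Big\rangle.$$

Here $l_2,l_3$ are constants, and $K$ is self-adjoint. The functions $R,l_0,l_1,\alpha,\beta$ are Lipschitz on $[0,1]$ and are $C^\infty$ on every interval where $a$ is. The terms containing $z(t)$ cancel in the derivative of $Kz$, so integration by parts gives

$$\|Kz\|_{\rm Lip}\le C\|z\|_*.\tag{3.2}$$

For a discrete control $u$ we write

$$y(t):=\int_0^t(u-a),\quad z:=y/h,\quad \rho:=h+\|y\|_\infty,\quad \gamma:=h^2+\|y\|_2^2+y(1)^2.$$

Let $I_k$ be the continuous function equal to $0$ on $[0,t_k]$, equal to $1$ on $[t_{k+1},1]$, and affine in between.

**Lemma 3.1 (expansions of the cost and the switching function).** *There are numbers $C_N$ such that every $u\in\{0,1\}^N$ satisfies*

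$$J_N(u)=C_N-\int_0^1\bar\sigma(u-a)\,dt+h^2E(z,z(1))+O(\rho\gamma),\tag{3.3}$$

$$\sigma_k=\frac1h\int_{t_k}^{t_{k+1}}\bar\sigma\,dt-hE'(z,z(1))(I_k,1)-hb(t_k)(u_k-\tfrac12)+O(\rho\gamma/h).\tag{3.4}$$

*Moreover, $J''(a)(\dot y,\dot y)=2Q(y,y(1))$ for every Lipschitz $y$ with $y(0)=0$.*

**Proof.** We allow one entry $u_j$ to be an arbitrary number in $[-1,2]$. By Taylor's formula, an Euler step agrees up to $O(h^4)$ with the time-$h$ flow of

$$f^h:=f-\tfrac h2f_xf+h^2\big(\tfrac13f_xf_xf+\tfrac1{12}f_{xx}(f,f)\big).$$

Hence $J_N(u)=\varphi(x(1))+O(h^3)$, where $\dot x=f^h(x,u)$ and $x(0)=x_0$. Since $f^h$ is a polynomial in $u$, division by $u^2-u$ gives

$$f^h=F^h+uG^h+h(u^2-u)\big(-\tfrac12G_xG+O(h)\big),$$

with $F^h=F+hF_1+h^2F_2$ and $G^h=G+hG_1+h^2G_2$ for smooth fields $F_2,G_2$.

Let $\Phi_s$ be the flow of $G^h$, and define $\tilde x$ by $x(t)=\Phi_{y(t)}(\tilde x(t))$. This substitution removes the term $\dot yG^h$. Using $\frac d{ds}\Phi_s^*X=\Phi_s^*[G^h,X]$ for pullbacks, we obtain

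$$\begin{aligned}\dot{\tilde x}={}&f(\tilde x,a)+yZ+h(F_1+aG_1)+\tfrac12y^2[G,Z]+hyZ_1+h^2(F_2+aG_2)\\&-\tfrac h2(u^2-u)G_xG+O\big(|y|^3+h^3+h\rho|u^2-u|\big),\end{aligned}$$

with the fields evaluated at $\tilde x$. Note that $\|u^2-u\|_1=O(h)$. Gronwall's inequality gives first $\tilde x-\bar x=O(\sqrt\gamma)$ and then $\tilde x-\bar x=h(\xi+\chi)+O(\gamma)$, uniformly in $t$. Furthermore,

$$\varphi(\tilde x(1))-J(a)=\int_0^1V_x(t,\tilde x)\big(\dot{\tilde x}-f(\tilde x,a)\big)dt,$$

$$\varphi(x(1))=\Big[\varphi+y(1)\varphi_x(G+hG_1)+\tfrac12y(1)^2(\varphi_xG)_xG\Big](\tilde x(1))+O(\rho\gamma).$$

Expand the right-hand sides about $\bar x$. Since $V_xZ=\dot{\bar\sigma}$ along $\bar x$, the terms of first order in $y$ and order zero in $h$ add up to

$$\int_0^1\dot{\bar\sigma}y-\bar\sigma(1)y(1)=-\int_0^1\bar\sigma(u-a).$$

The terms independent of $u$ form $C_N$. The term containing $u^2-u$ contributes

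$$\tfrac12h^2b(t_j)(u_j^2-u_j)+O(h^2\rho).\tag{3.5}$$

The other second-order terms give $h^2E(z,z(1))$, and all remainders are $O(\rho\gamma)$. This proves (3.3), with (3.5) added when $u_j\notin\{0,1\}$.

The map $x_{k+1}\mapsto\varphi(x_N)$ has uniformly bounded third derivatives, and $x_{k+1}$ is affine in $u_k$ with slope $O(h)$. Consequently, $\partial J_N/\partial u_k$ equals its central difference with unit step up to $O(h^3)$. Replacing $u_k$ by $u_k\pm1$ replaces $z$ by $z\pm I_k$ and changes $\rho,\gamma$ by bounded factors. Now (3.4) follows from (1.1), (3.3), and (3.5).

Finally, the same computation with $f$ in place of $f^h$ gives $J(a+s\dot y)=J(a)-s\int\bar\sigma\dot y+s^2Q(y,y(1))+O(|s|^3)$. □

For $\eta\in\mathbb R^r$, let $\mathcal Z_\eta$ consist of those $z\in L^2(0,1)$ that equal $0$ on $B_0$ and $\eta_i$ on $B_i$ for $i\ge1$. By (H3), Lemma 3.1, and density,

$$Q(z,\eta_r)\ge c(\|z\|_2^2+|\eta|^2)\quad\text{for all }z\in\mathcal Z_\eta.\tag{3.6}$$

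**Proposition 3.2 (the reduced problem).** *Under* (H1)–(H3) *the following hold.*

(a) *$R\ge c$ on $S$, the control $a$ is $C^\infty$ on each $S_i$, $c\delta^2\le|\bar\sigma|\le C\delta^2$, and $|\dot{\bar\sigma}|\le C\delta$.*

(b) *$E(\cdot,\eta_r)$ has a unique minimizer $m_\eta$ on $\mathcal Z_\eta$. It is affine in $\eta$ and $C^\infty$ on each $S_i$. There are $\eta^*\in\mathbb R^r$ and a symmetric positive definite matrix $\Gamma$ with*

$$W(\eta):=E(m_\eta,\eta_r)=W(\eta^*)+\tfrac12\langle\Gamma(\eta-\eta^*),\eta-\eta^*\rangle.$$

(c) *With $c_i(w):=\sum_{j\ge i}(\Gamma w)_j$, one has $E'(m_\eta,\eta_r)(\mathbf 1_{(t,1]},1)=c_i(\eta-\eta^*)$ for all $t\in S_i$.*

**Proof.** Testing (3.6) on indicators of short subintervals of $S$ gives $R\ge c$ on $S$. We have

$$\dot{\bar\sigma}=-\langle\bar p,Z\rangle,\qquad \ddot{\bar\sigma}=aR-\langle\bar p,[F,Z]\rangle\quad\text{a.e.}$$

Thus $a$ is a smooth function of $(\bar x,\bar p)$ on $S$, and so it is $C^\infty$ there. At each endpoint of $S_i$ the control $a$ jumps, by (H2). Hence $\ddot{\bar\sigma}$ has a nonzero limit from outside $S_i$, and (a) follows.

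Existence, uniqueness, affine dependence, and the positivity of $\Gamma$ follow from (3.6). Smoothness follows by induction from the Euler equation $Rm_\eta+Km_\eta+l_0+\eta_rl_1=0$ on $S$. For (c), note that $\mathbf 1_{(t,1]}-\sum_{j\ge i}\partial m_\eta/\partial\eta_j$ belongs to $\mathcal Z_0$. The derivative in question therefore equals $\sum_{j\ge i}\partial W/\partial\eta_j$. □

Put $A(t):=\int_0^ta$. The curve to be rounded is

$$\theta_\eta(t):=NA(t)+m_\eta(t),\qquad t\in S.$$

**Definition 3.3 (discrepancy of the singular arcs).** *Given $L>0$, let $D_N$ be $\sqrt h$ plus $h$ times the supremum of the discrepancies of $\{\theta_\eta(t_k):t_k\in I\}$ over all $|\eta|\le L$ and all intervals $I\subset S$.*

Koksma's inequality and summation by parts give, uniformly in $|\eta|\le L$ and $s\in\mathbb R$,

$$h\sum_{t_k\in I}\psi(\theta_\eta(t_k)+s)=O(D_N),\qquad h\sum_{t_k\in S}R(t_k)\big[\psi(\theta_\eta(t_k))^2-\tfrac1{12}\big]=O(D_N).\tag{3.7}$$

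**Proposition 3.4 (discrepancy estimates).** *Fix any $L$. If $a(t)$ is irrational for almost all $t\in S$, then $D_N\to0$. If $\dot a$ has no zeros on $S$, then $D_N=O(h^{1/3})$.*

**Proof.** Within $S_i$ we have $\theta_\eta(t_{k+j})=\theta_\eta(t_k)+ja(t_k)+O(M^2h)$ for $0\le j<M$. Averaging over these shifts gives, for fixed $\nu\ge1$ and $M$,

$$\limsup_{N\to\infty}\ \sup_{I,\eta}\ h\Big|\sum_{t_k\in I}e^{2\pi i\nu\theta_\eta(t_k)}\Big|\le\int_S\Big|\frac1M\sum_{j<M}e^{2\pi i\nu ja(t)}\Big|dt.$$

In the first case the integral tends to zero as $M\to\infty$, and (2.4) applies.

In the second case the second derivative of $s\mapsto\nu\theta_\eta(s/N)$ is comparable in modulus to $\nu/N$. Van der Corput's test [5, Theorem 2.2] bounds an exponential sum of length at most $N$, whose phase has second derivative comparable to $\lambda$, by $C(N\lambda^{1/2}+\lambda^{-1/2})$. Our sums are thus $O(\sqrt{\nu N})$. Take $\nu_0=\lfloor N^{1/3}\rfloor$ in (2.4). □

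## 4 The Leading Term in the AMP

This section contains the main result. We first identify the integer variables. On $B_i$ the function $A(t)-a_it$ is a constant $\omega_i$, and we put $\omega:=(\omega_1,\dots,\omega_r)$. Let $\tau_0:=0$ and $\tau_r:=1$. For $0<i<r$, let $\tau_i$ be a mesh point nearest to the midpoint of $B_i$. Since

$$NA(t_k)+z(t_k)=u_0+\dots+u_{k-1}\in\mathbb Z,$$

every feasible control satisfies

$$\eta(u):=(z(\tau_1),\dots,z(\tau_r))\in\mathbb Z^r-N\omega.$$

Let $\hat z\in\mathcal Z_{\eta(u)}$ agree with $z$ on $S$, and put

$$\Pi:=-h^{-2}\int_0^1\bar\sigma(u-a)=h^{-2}\int_0^1|\bar\sigma|\,|u-a|.$$

**Lemma 4.1 (comparison controls).** *Fix $L$. For each $\eta\in\mathbb Z^r-N\omega$ with $|\eta|\le L$ there is a feasible control $u^\eta$ with $\|z\|_\infty\le C$ and the following property. Outside an $O(h)$-neighborhood of $\partial S$, one has $z=m_\eta$ off $S$ and $z(t_k)=m_\eta(t_k)-\psi(\theta_\eta(t_k))$ for $t_k\in S$.*

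**Proof.** These requirements prescribe the integers $NA(t_k)+z(t_k)$. On $B_i$ their increments equal $a_i$. On $S_i$ they are the nearest integers to $\theta_\eta(t_k)$. The increments of $\theta_\eta(t_k)$ are $a(t_k)+O(h)\in(0,1)$, so the rounded increments lie in $\{0,1\}$.

Consider a junction with $B_i$ at which the singular control has the limit $a^\circ\in(0,1)$. For fixed $\nu$, the integers prescribed $\nu$ steps before and $\nu$ steps after it differ by $\nu(a_i+a^\circ)+O(1+\nu^2h)$. For a large fixed $\nu$ this lies in $[0,2\nu]$, so they can be joined by increments $0$ and $1$. □

**Lemma 4.2 (a priori estimates).** *Every optimal control to $(P_N)$, with $\eta=\eta(u)$, satisfies $\|z\|_2+|\eta|\le C$ and*

$$\|z-\hat z\|_1^2\le C\rho\Pi,\qquad h^{-2}(J_N(u)-C_N)\ge\tfrac12\Pi+E(\hat z,\eta_r)-C\rho.\tag{4.1}$$

**Proof.** Take a comparison control whose parameter lies in $[0,1)^r$. By (3.3) it gives $\min J_N\le C_N+Ch^2$, and these controls converge weakly$^*$ to $a$. As $f$ is affine in $u$, weak$^*$ convergence of controls implies uniform convergence of the Euler polygons. Thus every weak$^*$ cluster point of optimal controls solves $(P)$. By (H1), $\rho\to0$ along every sequence of optimal controls.

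Put $e:=z-\hat z$. On each $B_i$ this function is monotone and vanishes at $\tau_i$. Fubini's theorem and Proposition 3.2(a) give

$$\int_0^1\delta|e|\le Ch^{-1}\int_0^1\delta^2|u-a|\le Ch\Pi.$$

Since $h\|e\|_\infty\le2\rho$, we get $\int\delta e^2\le C\rho\Pi$. Optimizing the bound $\|e\|_1\le2r\lambda\|e\|_\infty+\lambda^{-1}\int\delta|e|$ in $\lambda>0$ gives the first inequality in (4.1).

We have $R\ge c-C\delta$ on $[0,1]$, and $|\hat z|\le|\eta|\le C\|\hat z\|_2$ off $S$. Therefore (3.1) yields

$$E(z,\eta_r)-E(\hat z,\eta_r)\ge c\|e\|_2^2-C\rho\Pi-C\sqrt{\rho\Pi}\,(1+\|\hat z\|_2).$$

Insert this into (3.3). As $\rho\to0$, Young's inequality gives

$$C\ge h^{-2}(J_N(u)-C_N)\ge\tfrac12\Pi+c\|e\|_2^2+E(\hat z,\eta_r)-C\rho(1+\|\hat z\|_2^2).$$

The remaining assertions follow from (3.6). □

We now fix $L$ in Definition 3.3 so large that it bounds $\eta(u)$ for all optimal controls and also bounds the minimizers of $W$ on every translate of $\mathbb Z^r$. We abbreviate $D:=D_N$.

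Let $u$ be an optimal control or a comparison control, and let $\eta=\eta(u)$. The function $v:=\hat z-m_\eta$ vanishes off $S$. At the nodes of $S$, write

$$\theta_k:=\theta_\eta(t_k),\qquad v_k:=v(t_k)=d_k-\psi(\theta_k).$$

The *integer* $d_k$ measures the deviation from nearest rounding. We have $\|v\|_\infty\le C\rho/h$ and $h\sum v_k^2\le C$. On each mesh cell in $S$, the function $v$ differs from its linear interpolant by $O(h)$. Hence, for every interval $I\subset S$ and every Lipschitz $\zeta$,

$$\int_I\zeta v=h\sum_{t_k\in I}\zeta(t_k)v_k+O(\rho\|\zeta\|_{\rm Lip}).\tag{4.2}$$

Let $R_k:=R(t_k)$, halved at the first and last nodes of each $S_i$. Define the *rounding excess*

$$X:=\frac h2\sum_{t_k\in S}R_k\big(v_k^2-\psi(\theta_k)^2\big)\in[0,C].$$

The operator $K$ may be indefinite, and $X$ does not control $h\sum d_k^2$ linearly, because changing the rounding near a half-integer costs almost nothing. Nevertheless, coercivity survives in the following form.

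**Lemma 4.3 (coercivity on the lattice).** *For these controls,*

$$\rho\le C(h+\sqrt{hX}),\qquad \|v\|_*\le C(\sqrt X+D),\qquad X+\tfrac12\langle Kv,v\rangle\ge cX-CD^2.$$

**Proof.** We start with

$$v_k^2-\psi(\theta_k)^2\ge(d_k^2-|d_k|)+|d_k|\big(1-2|\psi(\theta_k)|\big),\tag{4.3}$$

where both terms on the right are nonnegative. It gives $|d_k|\le1+C\sqrt{X/h}$. Since $y$ is monotone on each $B_i$, $y(0)=0$, and $|y(1)|\le Lh$, the first assertion follows. In particular, $\rho\le C\sqrt h\le CD$.

Let $0<\lambda\le1$. There are at most $C(\lambda+D)/h$ nodes with $1-2|\psi(\theta_k)|\le\lambda$. At these nodes use $|d_k|\le1+(d_k^2-|d_k|)$, and at the others use the last term of (4.3). This gives

$$h\sum|d_k|\le C(\lambda+D+X/\lambda).$$

Take $\lambda=\min\{1,\sqrt X+D\}$. The second assertion now follows from (4.2) and (3.7).

We prove the third assertion by duality. Let $\zeta$ be Lipschitz on $S$, and put $\zeta_k:=\zeta(t_k)$. Since $v_k+\theta_k$ is an integer, $(v_k-\zeta_k)^2\ge\psi(\theta_k+\zeta_k)^2$. Equivalently,

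$$\tfrac12\big(v_k^2-\psi(\theta_k)^2\big)\ge\zeta_kv_k-\tfrac12\zeta_k^2+\zeta_k\int_0^1\psi(\theta_k+s\zeta_k)\,ds.\tag{4.4}$$

To estimate the last term, divide an interval $I\subset S$ into $\nu$ equal parts. On each part, $s\zeta$ ranges in some interval $[s',s'+\epsilon]$ with $\epsilon\le\|\zeta\|_{\rm Lip}/\nu$. As $\psi(x)-x$ is nonincreasing,

$$\psi(\theta_k+s'+\epsilon)-\epsilon\le\psi(\theta_k+s\zeta_k)\le\psi(\theta_k+s')+\epsilon.$$

By (3.7), it follows that

$$\Big|h\sum_{t_k\in I}\psi(\theta_k+s\zeta_k)\Big|\le C\big(\nu D+\|\zeta\|_{\rm Lip}/\nu\big).$$

Multiply (4.4) by $hR_k$ and sum. Summation by parts and (4.2) give, with $C$ independent of $\nu$,

$$X\ge\int_SR\big(\zeta v-\tfrac12\zeta^2\big)-C\nu D\|\zeta\|_{\rm Lip}-C(h+1/\nu)\|\zeta\|_{\rm Lip}^2.\tag{4.5}$$

Regard $R$ and $K$ as operators on $L^2(S)$. By (3.6), there is $\kappa\in(0,1)$ such that $\kappa R+K$ is coercive. Choose

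$$\zeta:=-(2\kappa R+K)^{-1}Kv.$$

By (3.2), $\|\zeta\|_2\le C\|v\|_*$. The identity $\zeta=-(2\kappa R)^{-1}K(v+\zeta)$ then gives $\|\zeta\|_{\rm Lip}\le C\|v\|_*$. Substituting $Kv=-(2\kappa R+K)\zeta$ twice, we find

$$\kappa\int_SR\big(\zeta v-\tfrac12\zeta^2\big)+\tfrac12\langle Kv,v\rangle=\tfrac12\langle(\kappa R+K)\zeta,\zeta\rangle\ge0.$$

Together with (4.5) and the second assertion, this yields

$$X+\tfrac12\langle Kv,v\rangle\ge(1-\kappa)X-C\nu D(\sqrt X+D)-C(h+1/\nu)(X+D^2).$$

Fix $\nu$ large and apply Young's inequality. □

To state the main theorem, put

$$\Lambda_N:=\mathbb Z^r-N\omega-\eta^*,\qquad \Xi(w):=\max_{1\le i\le r}\Big(|c_i(w)|+\tfrac12\max_{S_i}b\Big).$$

**Theorem 4.4 (leading term of the error in the AMP).** *Assume* (H1)–(H3). *Let $u$ be any optimal control to $(P_N)$, and let $w_N:=\eta(u)-\eta^*\in\Lambda_N$. Then*

$$\langle\Gamma w_N,w_N\rangle\le\min_{w\in\Lambda_N}\langle\Gamma w,w\rangle+CD_N,\tag{4.6}$$

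$$\sigma_k=-h\big[c_i(w_N)+b(t_k)(u_k-\tfrac12)\big]+O(hD_N)\quad\text{uniformly for }t_k\in S_i,\tag{4.7}$$

$$\mu_N=h\,\Xi(w_N)+O(hD_N),\qquad \varepsilon_N=h\,\Xi(w_N)^++O(hD_N).\tag{4.8}$$

*If $r=1$, then $|w_N|=\operatorname{dist}(N\omega+\eta^*,\mathbb Z)+O(D_N)$. The remainders $O(hD_N)$ are $o(h)$ if $a$ is irrational a.e. on $S$, and they are $O(h^{4/3})$ if $\dot a$ has no zeros on $S$.*

**Proof.** *Step 1: comparison of costs.* Put $\eta=\eta(u)$. By the minimality of $m_\eta$,

$$E(\hat z,\eta_r)=W(\eta)+\tfrac12\int_SRv^2+\tfrac12\langle Kv,v\rangle.$$

On a mesh cell in $S$,

$$\frac1h\int_{t_k}^{t_{k+1}}v^2=\frac{v_k^2+v_{k+1}^2}2-\frac{(u_k-a(t_k))^2}6+O\big(h(1+|v_k|)\big).$$

For binary $u$ we have $(u-a)^2=a(1-a)+(1-2a)\dot y$. Integration by parts gives $\int_SR(1-2a)\dot y=O(\rho)$. Define

$$\Theta(\eta):=\frac h2\sum_{t_k\in S}R_k\psi(\theta_\eta(t_k))^2-\frac1{12}\int_SRa(1-a).$$

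Summing over the cells and dropping the nonnegative contributions of incomplete cells, we get

$$\tfrac12\int_SRv^2\ge\Theta(\eta)+X-C\rho.\tag{4.9}$$

Combine this with (4.1) and Lemma 4.3. The bound $\rho\le C(h+\sqrt{hX})$ and the inequality $h\le D^2$ allow us to absorb $C\rho$, and we obtain

$$h^{-2}(J_N(u)-C_N)\ge W(\eta)+\Theta(\eta)+c(\Pi+X)-CD^2.$$

For a comparison control $u^{\eta'}$, the function $z$ is bounded, and $\rho$, $\Pi$, $X$, $\|z-\hat z\|_1$ are all $O(h)$. Thus (4.9) is an equality up to $O(h)$. Also $|\langle Kv,v\rangle|\le C\|v\|_*^2\le CD^2$ by (3.2) and Lemma 4.3. Hence (3.3) gives

$$h^{-2}(J_N(u^{\eta'})-C_N)\le W(\eta')+\Theta(\eta')+CD^2.$$

Take first $\eta'=\eta$. The optimality of $u$, Lemma 4.3, and (4.1) give

$$\Pi+X\le CD^2,\qquad \rho\le C\sqrt h\,D,\qquad \|z-m_\eta\|_*\le CD.\tag{4.10}$$

Next let $\eta'$ minimize $W$ on $\mathbb Z^r-N\omega$. Since $\Theta(\eta)-\Theta(\eta')=O(D)$ by (3.7), we obtain (4.6). If $r=1$, then either $w_N$ has the least modulus in $\Lambda_N$ or $|w_N|\ge\frac12$. In both cases (4.6) gives the stated formula for $|w_N|$.

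*Step 2: the switching function.* By (3.1),

$$\big[E'(z,\eta_r)-E'(m_\eta,\eta_r)\big](I_k,1)=\int_0^1(z-m_\eta)(RI_k+KI_k+l_1)\,dt.$$

The second factor is uniformly bounded and has uniformly bounded variation. By (4.10), the integral is $O(D)$. Lemma 4.2 gives $\gamma=O(h^2)$. Therefore (3.4) and Proposition 3.2 yield, for every $k$,

$$\sigma_k=\bar\sigma(t_k)-h\big[c_i(w_N)+b(t_k)(u_k-\tfrac12)\big]+O\big(hD+h\delta(t_k)\big),\tag{4.11}$$

where $S_i$ is a singular arc nearest to $t_k$. This contains (4.7).

*Step 3: the maximum over the mesh.* Multiplication of (4.11) by $1-2u_k$ gives

$$(1-2u_k)\sigma_k=(1-2u_k)\bar\sigma(t_k)+h\big[(2u_k-1)c_i(w_N)+\tfrac12b(t_k)\big]+O\big(hD+h\delta(t_k)\big).\tag{4.12}$$

Let $t_k\notin S$. If $u_k=a(t_k)$, then the first term equals $-|\bar\sigma(t_k)|$. If $u_k\ne a(t_k)$, then either $\delta(t_k)\le2h$ or $h^2\Pi\ge ch\,\delta(t_k)^2$, and both alternatives imply $\delta(t_k)^2\le ChD^2$. Thus at all nodes

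$$(1-2u_k)\bar\sigma(t_k)\le-c\,\delta(t_k)^2+ChD^2.$$

Since $b$ is Lipschitz and $-c\delta^2+Ch\delta\le C'h^2$, we get $\mu_N\le h\,\Xi(w_N)+ChD$.

Conversely, $|\dot y|\ge c$ on $S$ by (H2). So $u$ cannot be constant on a subinterval of $S$ longer than $C\rho$. Both control values therefore occur at nodes of $S_i$ within $O(\rho)$ of a maximum point of $b$ on $S_i$. Choosing the favorable value in (4.12) gives the opposite inequality. This proves (4.8), and Proposition 3.4 gives the last assertion. □

Example 2.2(c) shows that the irrationality assumption cannot be dropped. There $b=0$, but $\sigma_k/h$ is not asymptotically constant on $S$, so the remainder in (4.7) is not $o(h)$.

We can now say how often the exact maximum principle holds. Let

$$\mathcal V:=\{w\in\mathbb R^r:\ \langle\Gamma w,w\rangle\le\langle\Gamma(w-j),w-j\rangle\ \text{for all }j\in\mathbb Z^r\}$$

be the Voronoi cell of $\mathbb Z^r$ in the metric $\Gamma$. It has volume one.

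**Corollary 4.5 (frequency of the exact maximum principle).** *Assume* (H1)–(H3), *let $a$ be irrational a.e. on $S$, and let $1,\omega_1,\dots,\omega_r$ be rationally independent. For any choice of optimal controls, the sequence $\varepsilon_N/h$ has the asymptotic distribution of $\Xi(w)^+$ with $w$ uniform in $\mathcal V$. The set of those $N$ for which $\varepsilon_N=0$ has natural density*

$$\operatorname{vol}\{w\in\mathcal V:\ \Xi(w)<0\}.$$

*For $r=1$ this density equals $\min\{1,(-\max_Sb)^+/\Gamma\}$.*

**Proof.** By Weyl's theorem [10], the shortest vectors $w_N^0\in\Lambda_N\cap\mathcal V$ are equidistributed in $\mathcal V$. When $w_N^0$ lies in a fixed compact subset of the interior of $\mathcal V$, all other vectors of $\Lambda_N$ are longer by a fixed amount. By (4.6), $w_N=w_N^0$ for all large such $N$, and hence on a set of density one. The level sets of $\Xi$ are null, since each $c_i$ is a nonzero linear form. Now apply (4.8), noting that $\varepsilon_N=0$ if and only if $\mu_N\le0$. □

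**Remark 4.6 (every frequency occurs).** Take (2.1) on $[0,1]$ with $\ddot g>0$ and $\omega=g(s_1)-g(s_0)$ irrational. Add $-b_0xu$ to the integrand and $b_0x(1)^2/2$ to the terminal cost. This changes the relaxed cost only by a constant, and it gives $b\equiv b_0$ and $\Gamma=1-s_1$. As $b_0$ varies, the density in Corollary 4.5 takes every value in $[0,1]$. For $b_0=0$, the sequence $\varepsilon_N/h$ is asymptotically uniform on $[0,\Gamma/2]$. In particular, the order $O(h)$ in [13] cannot be improved.

## 5 The Size of the Remainder

In this final section we show that the expansion (4.7) always has a remainder of order at least $h^{3/2}$ when $\dot a$ has no zeros on $S$. For $t_k\in S_i$, denote this remainder by

$$\varrho_k:=\sigma_k+h\big[c_i(w_N)+b(t_k)(u_k-\tfrac12)\big].$$

**Theorem 5.1 (two-sided estimate of the remainder).** *Assume* (H1)–(H3), *and let $\dot a$ have no zeros on $S$. For all large $N$, every optimal control, and every $i$,*

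$$ch^{3/2}\le\max_{t_k,t_l\in S_i}|\varrho_l-\varrho_k|\le2\max_{t_k\in S_i}|\varrho_k|\le Ch^{4/3}.$$

**Proof.** The upper bound is contained in Theorem 4.4. For the lower bound, take $k<l$ with $[t_k,t_{l+1}]\subset S_i$ and $t_l-t_k=O(\sqrt h)$. Since $I_k-I_l\in\mathcal Z_0$, formula (3.4) and the minimality of $m_\eta$ give

$$\varrho_l-\varrho_k=h\int_0^1\big(Rv+K(z-m_\eta)\big)(I_k-I_l)\,dt+O(h\rho).$$

By (3.2), (4.2), and (4.10), this becomes

$$\varrho_l-\varrho_k=h^2\sum_{k\le j<l}R(t_j)\big(d_j-\psi(\theta_j)\big)+O(h^{3/2}D).\tag{5.1}$$

Choose an interior point $\tau$ of $S_i$ at which $a(\tau)$ is rational, with denominator $q$ in lowest terms. The function $\Psi(s):=\sum_{j=0}^{q-1}\psi(s+j/q)$ has mean zero and has slope $q$ between its jumps. Hence there is an interval $\mathcal A$ of length less than one on which $\Psi\ge c$ and on which all points $s+j/q$ stay at distance at least $c$ from $\mathbb Z+\frac12$.

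Put $k_0:=\lfloor N\tau\rfloor$, $s^*:=2|\dot a(\tau)|^{-1/2}$, and $\phi(s):=\theta_{k_0}+\frac12\dot a(\tau)s^2$. Taylor's formula gives

$$\theta_{k_0+j}=ja(\tau)+\phi(j\sqrt h)+O(\sqrt h),\qquad 0\le j\le s^*\sqrt N.$$

On $[0,s^*]$ the function $\phi$ is monotone, has bounded derivative, and covers an interval of length two. Thus $\phi$ takes values in one integer translate of $\mathcal A$ on a subinterval whose length is bounded below independently of $N$. Choose $k\le j<l$ among the corresponding mesh indices so that $l-k\ge c\sqrt N$ and $q$ divides $l-k$.

On each block of $q$ consecutive indices in this range, the sum of $\psi(\theta_j)$ is at least $c-O(\sqrt h)$. Since $R(t_j)=R(\tau)+O(\sqrt h)$,

$$\sum_{k\le j<l}R(t_j)\psi(\theta_j)\ge c\sqrt N.$$

In the same range $1-2|\psi(\theta_j)|\ge c$. So (4.3), (4.10), and Proposition 3.4 give

$$\sum_{k\le j<l}|d_j|\le CX/h\le CN^{1/3}.$$

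Substitution into (5.1) yields $\varrho_l-\varrho_k\le-ch^{3/2}$ for large $N$. □

**Remark 5.2 (the gap between the exponents).** In Example 2.2(b), Theorem 5.1 and Example 2.1 give $ch^{3/2}\le\varepsilon_N\le C_\epsilon h^{3/2-\epsilon}$, and the same bounds hold for the oscillation of $\varrho_k$. Thus the exponent $3/2$ in Theorem 5.1 cannot be lowered.

In Example 2.2(a), we have $\varrho_{-2M}-\varrho_{3M}=\frac14h^2\Delta(M)+O(h^2)$. An upper bound $O(h^{2-\lambda})$ in Theorem 5.1 therefore implies $\Delta(M)=O(M^\lambda)$. Our exponent corresponds to the classical value $\lambda=2/3$. A general bound $O(h^{3/2-\epsilon})$ would give Hardy's conjectured estimate $\Delta(M)=O(M^{1/2+\epsilon})$ for integer radii, which to our knowledge is open; see [2, 11] for recent work on the circle problem. We do not determine the best general exponent.
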